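\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ind}{\mathbb I}
\newcommand{\X}{\mathcal X}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A rearrangement theorem for multi-step extrapolation\\ of one-sided sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Szeg\H o--Kolmogorov formula, the optimal error of one-step extrapolation from the entire past depends only on the distribution of the values of the spectral weight. On longer horizons, it also depends on their location. The paper proves that, for every integrable weight and every horizon, the error is at most an absolute constant times the error for the symmetric decreasing (low-pass) rearrangement of the weight, on the same horizon. The largest error compatible with a given distribution is found explicitly, up to absolute constants. The rearrangement inequality holds in continuous time as well. Its constant cannot be one in general, but it is one for band-limited signals with a flat noise weight: among all measurable bands of a given measure, an arc is the hardest to extrapolate, on every horizon and for every noise level.
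\end{abstract}

\section{Introduction}
We study how the accuracy of extrapolation of a sequence from its entire past depends on the location of its spectrum. The prior information is a weight $f\ge0$ on the unit circle. In the deterministic setting, $f$ defines a class of sequences through a weighted energy constraint. In the stochastic setting, it is the spectral density of a stationary process. The optimal error $\sigma_n(f)$ on the horizon $n$ is the same in the two settings.

The Szeg\H o--Kolmogorov theorem \cite{Sz,K} identifies $\sigma_1(f)^2$ with the geometric mean of $f$. Thus a spectrum gap is equally useful for one step whether it is a single arc or is scattered over the circle. This is no longer so for $n\ge2$. Kolmogorov's formula expresses $\sigma_n(f)$ through the Taylor coefficients of an outer function. These are oscillatory integrals with a phase that depends on $f$ nonlocally, and the formula does not show which spectra are unfavorable.

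The question arises directly in band-limited extrapolation. Dokuchaev \cite{D} derived a closed equation for the regularized extension of a one-sided sequence by a low-pass sequence. He observed that long horizons are difficult for this method, and he listed more general spectrum gaps among the directions for further work. Explicit one-step predictors for sequences with decaying high-frequency energy were given in \cite{D12}. For a single band and finitely many exact samples, sharp rates were found in \cite{Sl,HZ}. One-step prediction of more general deterministic processes from a finite past was studied in \cite{BGT}. These works do not compare different spectra on a horizon $n\ge2$.

The present paper shows that the low-pass model is essentially the worst case. If $f^*$ is the symmetric decreasing rearrangement of an integrable weight $f$, then
\[
\sigma_n(f)\le C\,\sigma_n(f^*),\qquad n=1,2,\dots,
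\]
where $C$ is an absolute constant (Theorem \ref{T1}). No smoothness or bound on the dynamic range of $f$ is assumed. The horizon is the same on both sides; this matters, because one additional step can increase the error by an arbitrarily large factor. We also express the worst error, up to absolute constants, as an integral of an explicit positive function (Theorem \ref{T2}). This is a multi-step counterpart of the Szeg\H o--Kolmogorov formula. For the regularized extension of \cite{D} with an arbitrary measurable band, we prove the comparison with constant one and find all cases of equality (Theorem \ref{T3}).

The closest earlier results that we know are of three kinds. First, the inequalities of Jodeit and Torchinsky \cite{JT} and Montgomery \cite{M} bound the local energy of a Fourier transform through a rearrangement. They use only the modulus of the function, so they do not see the cancellation that makes $\sigma_n$ small for nearly band-limited sequences. Second, the conjecture of Donoho and Stark \cite{DS}, recently proved by Abreu and Speckbacher \cite{AS}, says that intervals maximize the concentration of band-limited functions. It concerns a largest eigenvalue and has no causality constraint. Third, the symmetrization theory of Baernstein and Taylor \cite{B,BT} gives $\sum_n r^n\sigma_n(f)^2\le\sum_n r^n\sigma_n(f^*)^2$ for $0<r<1$. This compares averages over all horizons, but not the errors on a given horizon.

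Our upper estimate applies the inequality of \cite{BT} on a different circle for each level of the outer function. The circles are chosen by minimizing Baernstein's star function over the radius. The levels are then joined by analytic cut-off functions of the kind used by Bourgain and Kisliakov \cite{Bo,Ki}. The lower estimate uses a path of steepest descent. Unlike saddle point asymptotics for a fixed admissible function \cite{H}, it is uniform over all symmetric decreasing weights and all horizons. Theorem \ref{T3} has a separate short proof, based on Rogosinski's argument for subordinate functions \cite{R}.

\section{Some definitions and background}
Let $\T$ be the unit circle, and let $m$ be the Lebesgue measure on $\T$ with $m(\T)=1$. We denote by $\|\cdot\|_p$ the norm of $L_p(\T,m)$, by $H^p$ the Hardy spaces \cite{Du}, and by $\Ind$ an indicator function. Let $P_r$ be the Poisson kernel, with the convention $P_1*g=g$. We write $a^+=\max(a,0)$.

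Sequences may be complex valued. We identify a sequence $x$ with the function $X\in L_1(\T)$ whose Fourier series is $\sum_t x(t)z^t$. This is the Z-transform with $z$ replaced by $1/z$.

A \emph{weight} is a function $f\in L_1(\T)$ with $f\ge0$. For $n\ge1$, put
\[
\sigma_n(f)^2=\inf_q\int_\T|1-z^nq(z)|^2f(z)\,dm(z),
\]
where $q$ runs over the polynomials. This is the $n$-step prediction variance of a stationary process with the spectral density $f$. It is nondecreasing in $f$.

We call $f$ \emph{regular} if $\log f\in L_1(\T)$. If $f$ is not regular, then $\sigma_n(f)=0$ for all $n$. If $f$ is regular, put
\[
h_f(z)=\frac12\int_\T\frac{\zeta+z}{\zeta-z}\log f(\zeta)\,dm(\zeta),\qquad
F_f(z)=e^{h_f(z)}=\sum_{k\ge0}c_kz^k .
\]
Then $F_f\in H^2$ is outer, $|F_f|^2=f$ on $\T$, and Kolmogorov's formula \cite{K} states that
\begin{equation}\label{Kol}
\sigma_n(f)^2=|c_0|^2+\dots+|c_{n-1}|^2 .
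\end{equation}
In particular, $\sigma_1(f)^2=\exp\int\log f\,dm$.

The following standard fact gives the deterministic meaning of $\sigma_n$. Let $\X_f$ be the class of sequences such that $\int|X|^2f^{-1}dm\le1$.

\begin{proposition}\label{P1}
Let $f$ be regular, and let $n\ge1$. The least worst-case error over $\X_f$ of recovering $x(n)$ from $\{x(t)\}_{t\le0}$, by any method, is $\sigma_n(f)$. It equals the maximum of $|x(n)|$ over all $x\in\X_f$ that vanish for $t\le0$.
\end{proposition}

We write $g\sim f$ if $m\{g>\lambda\}=m\{f>\lambda\}$ for all $\lambda$. The \emph{symmetric decreasing rearrangement} of a real function $f$ is the function $f^*\sim f$ such that $f^*(e^{i\theta})$ is even in $\theta$ and nonincreasing on $(0,\pi)$. For a set $A\subset\T$, let $A^*$ be the arc of measure $m(A)$ centered at $1$. We will use the rearrangement inequality of \cite{BT} in the following form: for real $\ell\in L_1(\T)$, measurable $A\subset\T$, and $0<r<1$,
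\begin{equation}\label{BT}
\int_A P_r*\ell\,dm\le\int_{A^*}P_r*\ell^*\,dm .
\end{equation}

\section{The main results}
\subsection{The least favorable arrangement of a spectrum}
\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for every weight $f$ and every $n\ge1$,
\[
\sigma_n(f)\le C\,\sigma_n(f^*).
\]
\end{theorem}

The constant cannot be one for any $n\ge3$; see Section \ref{SE}.

We obtain Theorem \ref{T1} from a two-sided estimate. Let $f$ be regular, let $n\ge1$, and put $h=h_{f^*}$. Define
\begin{align*}
r(\theta)&=\sup\{r\in(0,1):\ \Im h(re^{i\theta})\le n\theta\},\qquad 0<\theta\le\pi,\\
r(0)&=\sup\{r\in(0,1):\ rh'(r)\le n\},\qquad d=1-r(0),\\
V(\theta)&=r(\theta)^{-n}\exp\Re h\bigl(r(\theta)e^{i\theta}\bigr).
\end{align*}
The left-hand sides of the inequalities here are nondecreasing in $r$, as is shown in Section \ref{SP}. Where $r(\theta)=1$, the last formula means $V(\theta)=f^*(e^{i\theta})^{1/2}$. Finally, put
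\begin{equation}\label{D}
D_n(f)=\left(\int_0^\pi\!\!\int_0^\pi\frac{V(\theta)V(\theta')}{d+\theta+\theta'}\,d\theta\,d\theta'\right)^{1/2}.
\end{equation}
This number depends only on $n$ and on the distribution of the values of $f$.

\begin{theorem}\label{T2}
There are absolute constants $C_1,C_2>0$ such that, for every regular weight $f$ and every $n\ge1$,
\[
C_1D_n(f)\le\sigma_{n+1}(f^*)\le\sup_{g\sim f}\sigma_{n+1}(g)\le C_2D_n(f).
\]
\end{theorem}

In particular, (\ref{D}) gives the order of the multi-step prediction error of every regular stationary process with a symmetric decreasing spectral density, uniformly in the density and the horizon.

\begin{remark}
Inside the disc, the curve $r(\theta)e^{i\theta}$ is a path of steepest descent for $z^{-n}F_{f^*}(z)$, and $V$ is the modulus of this function along the curve. If $d>0$, then $1-d$ is a saddle point.
\end{remark}

\subsection{Continuous time}
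For a nonnegative $f\in L_1(\R)$ and a horizon $L>0$, put
\[
s_L(f)^2=\inf\frac1{2\pi}\int_\R\Bigl|1-\sum_ja_je^{i\omega t_j}\Bigr|^2f(\omega)\,d\omega,
\]
where the infimum is over finite sums with all $t_j\ge L$. Let $f^*$ be the symmetric decreasing rearrangement of $f$ on $\R$.

\begin{corollary}\label{C1}
For every nonnegative $f\in L_1(\R)$ and every $L>0$, we have $s_L(f)\le C\,s_L(f^*)$, with the constant $C$ of Theorem \ref{T1}.
\end{corollary}

\section{Robustness of band-limited extensions}
Let $E\subset\T$ be measurable, with $m(E)=\Omega/\pi$ and $0<\Omega<\pi$. Let $\ell_2^E$ be the space of $y\in\ell_2$ such that $Y=0$ outside $E$, and let $\Pi_E$ be the orthogonal projection onto it. The low-pass band of the same measure is $E^*=\{e^{i\theta}:|\theta|\le\Omega\}$.

Fix $\rho>0$. Given observations $\{x(t)\}_{t\le0}$, let $\widehat y$ be the solution of the problem
\begin{equation}\label{Tik}
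\text{Minimize}\quad\sum_{t\le0}|y(t)-x(t)|^2+\rho\|y\|_{\ell_2}^2\quad\text{over}\quad y\in\ell_2^E .
\end{equation}
By the normal equation, its future part $y_+=\Ind_{\{t>0\}}\widehat y$ satisfies
\[
(1+\rho)y_+=\Ind_{\{t>0\}}\Pi_E\bigl(y_++\Ind_{\{t\le0\}}x\bigr).
\]
For $E=E^*$, this is the closed equation of \cite{D}.

Suppose that $x=y+\eta$, where $y\in\ell_2^E$ is a signal, $\eta\in\ell_2$ is a noise, and
\begin{equation}\label{ball}
\|y\|_{\ell_2}^2+\rho^{-1}\|\eta\|_{\ell_2}^2\le1 .
\end{equation}
Let $e_n(E,\rho)$ be the supremum of $|\widehat y(n)-y(n)|$ over all such pairs. Put $\beta=(2\pi)^{-1}\log(1+\rho^{-1})$, and define
\begin{equation}\label{rec}
\begin{gathered}
b_0=\sqrt\rho\,e^{\beta\Omega},\qquad b_1=2\beta b_0\sin\Omega,\\
(k+1)b_{k+1}=2(k\cos\Omega+\beta\sin\Omega)b_k-(k-1)b_{k-1},\qquad k\ge1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{T3}
For every such $E$, every $\rho>0$, and every $n\ge1$, the following holds.
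\begin{enumerate}
\item[(i)] We have $e_n(E,\rho)^2=\sigma_n(\rho+\Ind_E)^2-\rho$. No method of recovering $y(n)$ from $\{x(t)\}_{t\le0}$ has a smaller worst-case error under (\ref{ball}).
\item[(ii)] We have $e_n(E,\rho)^2\le e_n(E^*,\rho)^2=b_0^2+\dots+b_{n-1}^2-\rho$.
\item[(iii)] Let $n\ge2$. Equality holds in (ii) if and only if, up to a null set, either $E$ is an arc, or $n=3$, $\beta=-\cot\Omega$, and $E$ consists of two opposite arcs of equal length.
\end{enumerate}
\end{theorem}

Hence any bound on the worst-case error for the low-pass band is valid, unchanged, for every band of the same measure, whatever the number of its components.

\begin{remark}
The restriction $\rho>0$ is needed, although Lemma 1 of \cite{D} states solvability for $\rho=0$. A sequence supported on $\{t\le0\}$ and orthogonal to $\ell_2^E$ has a transform vanishing on $E$, so it is zero. Thus the traces of $\ell_2^E$ are dense in $\ell_2(-\infty,0)$. The unit impulse at $t=0$ is not a trace, since a nonzero $H^2$ function cannot vanish on $\T\setminus E$. For this input and $\rho=0$, the minimum in (\ref{Tik}) is not attained.
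\end{remark}

\section{Proofs}\label{SP}
We write $A\lesssim B$ if $A\le cB$ with an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\begin{proof}[Proof of Proposition \ref{P1}]
The class $\X_f$ consists of the functions $X=F_fW$ with $\|W\|_2\le1$, so that $x(t)=\sum_{k\ge0}c_kw(t-k)$. If $X\in zH^1$, then $W\in zH^2$ by Smirnov's theorem, since $F_f$ is outer. Hence the past of $x$ determines the past of $w$. The estimate $\sum_{k\ge n}c_kw(n-k)$ has the error $|\sum_{k<n}c_kw(n-k)|\le\sigma_n(f)$. Equality holds for a suitable $w$ supported on $\{1,\dots,n\}$. For this $w$, both $x$ and $-x$ have zero past and $|x(n)|=\sigma_n(f)$, so no method does better.
\end{proof}

\subsection*{Preparations for the proof of Theorem \ref{T2}}
If $f$ is constant, then $\sigma_{n+1}(f)^2=f$ and $D_n(f)^2=2\pi f\log2$. We assume from now on that $f$ is not constant. For $0<\alpha<\pi$, let
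\begin{equation}\label{H}
H_\alpha(z)=\frac1{2\pi}\int_{-\alpha}^{\alpha}\frac{e^{it}+z}{e^{it}-z}\,dt
=\frac\alpha\pi+\frac1{\pi i}\log\frac{1-ze^{-i\alpha}}{1-ze^{i\alpha}} .
\end{equation}
Let $\mu$ be the nonzero positive Stieltjes measure on $(0,\pi)$ generated by the function $-\frac12\log f^*(e^{i\alpha})$. Integration by parts gives $\int\sin\alpha\,d\mu<\infty$ and $h(z)-h(0)=\int(H_\alpha(z)-H_\alpha(0))\,d\mu(\alpha)$. Therefore
\begin{align}
T(z):=zh'(z)&=\frac2\pi\int\frac{\sin\alpha\,d\mu(\alpha)}{z+z^{-1}-2\cos\alpha},\label{Tz}\\
\Im h(e^{-a+i\theta})&=\frac1{2\pi}\int\log\frac{\cosh a-\cos(\theta+\alpha)}{\cosh a-\cos(\theta-\alpha)}\,d\mu(\alpha).\label{Imh}
\end{align}
Formula (\ref{Tz}) is the classical representation of a typically real function \cite{Ro}. It shows that $T$ increases on $(0,1)$, and that $\Im T(re^{i\theta})/\sin\theta$ extends to a smooth positive function for $0<r<1$, $0\le\theta\le\pi$. By the Cauchy--Riemann equations,
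\begin{equation}\label{CR}
r\,\partial_r\Im h=-\partial_\theta\Re h=\Im T>0,\qquad 0<\theta<\pi .
\end{equation}

We first prove the estimates for a smoothed function. Fix $\tau\in(0,1)$. \emph{In Lemmas \ref{L1}--\ref{L4}, we replace $h(z)$ by $h(\tau z)$, and we define $\mu$, $T$, $r(\cdot)$, $d$, $V$, and $D=D_n$ from the new function.} By (\ref{CR}), its real part on $\T$ is smooth, even, and decreasing on $(0,\pi)$. So (\ref{Tz}) and (\ref{Imh}) still hold, the new measure $\mu$ has a bounded density, and (\ref{Imh}) extends to $a=0$. The positivity of $\Im T/\sin\theta$ now holds for $0<r<1/\tau$. Put
\[
\Phi(z)=z^{-n}e^{h(z)},\qquad u=\log|\Phi|,\qquad v=\log V,\qquad
\psi(\theta)=n\theta-\Im h(e^{i\theta}).
\]
Thus $\Phi=|\Phi|e^{-i\psi}$ on $\T$. Let $Q$ be the part of the Laurent series of $\Phi$ with nonpositive powers. For $\lambda\in\R$, let $\xi_\lambda$ be the length of the set $\{\theta\in[0,\pi]:v(\theta)>\lambda\}$, and put $r_\lambda=r(\xi_\lambda)$.

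\begin{lemma}\label{L1}
\begin{enumerate}
\item[(i)] The function $r(\cdot)$ is positive and Lipschitz on $[0,\pi]$, and $v$ is continuous and nonincreasing.
\item[(ii)] For every $\lambda\in\R$, we have $\int_0^\pi(u(r_\lambda e^{i\theta})-\lambda)^+d\theta=\int_0^\pi(v(\theta)-\lambda)^+d\theta$.
\item[(iii)] For $0\le\theta\le\pi$, we have $1-r(\theta)+\theta\asymp d+\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\theta^{-1}\Im h(re^{i\theta})$ is smooth, equals $T(r)$ at $\theta=0$, and vanishes at $r=0$ and at $\theta=\pi$. Its derivative in $r$ is positive for $r>0$, $0\le\theta<\pi$. Hence $r(\theta)=1$ near $\pi$, and the implicit function theorem shows that $r(\cdot)$ is positive and Lipschitz. In particular, $v$ is continuous.

Let $W(r,\theta)=\int_0^\theta u(re^{it})\,dt$. Then $r\,\partial_rW=\Im h(re^{i\theta})-n\theta$, so
\[
w(\theta):=\min_{0<r\le1}W(r,\theta)=W(r(\theta),\theta).
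\]
By (\ref{CR}), each function $W(r,\cdot)$ is concave. Hence $w$ is concave. The function $W(r(\theta),\cdot)$ touches $w$ from above at $\theta$, so $w'(\theta)=v(\theta)$ wherever $w'$ exists. This proves (i) and gives
\begin{equation}\label{star}
\int_0^\theta v(t)\,dt=\int_0^\theta u\bigl(r(\theta)e^{it}\bigr)\,dt .
\end{equation}

The function $u(r_\lambda e^{i\theta})$ decreases in $\theta$ and equals $v(\xi_\lambda)$ at $\theta=\xi_\lambda$. So it is at least $\lambda$ for $0\le\theta<\xi_\lambda$, and at most $\lambda$ for $\xi_\lambda<\theta\le\pi$. Now (ii) follows from (\ref{star}) with $\theta=\xi_\lambda$.

For (iii), it suffices to consider $0<\theta<1$. Write $r(\theta)=e^{-a}$ and $r(0)=e^{-a_0}$. Let $A$ and $B$ be the numerator and the denominator in (\ref{Imh}). Then
\begin{gather*}
A-B=2\sin\theta\sin\alpha,\qquad A+B=2(\cosh a-\cos\theta\cos\alpha),\\
AB=(\cosh a\cos\theta-\cos\alpha)^2+\sinh^2a\,\sin^2\theta .
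\end{gather*}
We use the elementary bounds $2(A-B)/(A+B)\le\log(A/B)\le(A-B)/\sqrt{AB}$.

Suppose that $\cosh a\cos\theta=\cosh a'$ for some $a'>a_0$. Then $a>0$, and the upper bound gives
\[
n\theta=\Im h(e^{-a+i\theta})\le T(e^{-a'})\sin\theta\le n\sin\theta,
\]
which is impossible. Hence $\cosh a\cos\theta\le\cosh a_0$.

Next, define $a''>0$ by $\cosh a''-1=(\theta/\sin\theta)(\cosh a-\cos\theta)$. Since $\theta\cot\theta\le1$,
\[
\frac{\theta}{\sin\theta}(\cosh a-\cos\theta\cos\alpha)\le\cosh a''-\cos\alpha .
\]
The lower bound gives $n\theta\ge\Im h(e^{-a+i\theta})\ge\theta\,T(e^{-a''})$. Hence $a''\ge a_0$.

For $y=\cosh a-1$ and $y_0=\cosh a_0-1$, these two conclusions imply $y\le2y_0+\theta^2$ and $y_0\le2y+\theta^2$. Since $1-r(\theta)\asymp\min(1,\sqrt y)$ and $d\asymp\min(1,\sqrt{y_0})$, statement (iii) follows.
\end{proof}

\subsection*{The upper estimate}
\begin{lemma}\label{L2}
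Let $\Psi(z)=\sum_k\widehat\Psi(k)z^k$ be holomorphic and zero-free in a neighborhood of $\{0<|z|\le1\}$. Suppose that, for all $r\in(0,1]$ and $\lambda\in\R$,
\begin{equation}\label{maj}
\int_\T(\log|\Psi(r\zeta)|-\lambda)^+dm(\zeta)\le\int_\T(u(r\zeta)-\lambda)^+dm(\zeta).
\end{equation}
Then $\sum_{k\le0}|\widehat\Psi(k)|^2\lesssim D^2$.
\end{lemma}

\begin{proof}
For $j\in\ZZ$, put $t_j=\int_0^\pi(v-j+1)^+d\theta$. These numbers are nonincreasing in $j$, and
\begin{equation}\label{tj}
\xi_j\le t_j\le\sum_{i\ge j-1}\xi_i .
\end{equation}
By (\ref{maj}) and Lemma \ref{L1}(ii), the mean of $(\log|\Psi|-j)^+$ is at most $t_j$ on each of the circles $|z|=r_{j-1}$ and $|z|=r_j$. Let $A_j$ be the closed annulus between these circles, which may coincide.

\emph{Step 1: cut-off functions.} Let $O_j'$ be the outer function inside the larger circle that has the boundary modulus $\min(1,e^j/|\Psi|)$ and is positive at $0$. Let $O_j''$ be the outer function outside the smaller circle that has the boundary modulus $\min(1,e^j/|\Psi|)$ and is positive at $\infty$. Both are bounded by one. They are continuous up to the boundary, since the logarithms of their boundary moduli are Lipschitz.

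On either circle, the mean of $|1-O_j'|^2$ is at most $2(1-O_j'(0))\le2t_j$. The same bound holds for $O_j''$. The function
\[
\chi_j=(1-O_j'O_j'')^2
\]
is continuous on $A_j$ and holomorphic in its interior, and $|1-\chi_j|\le3|O_j'O_j''|$. Hence, for $r\in\{r_{j-1},r_j\}$,
\begin{equation}\label{chi}
\|\chi_j(r\,\cdot)\|_1\le8t_j,\qquad |\Psi(1-\chi_j)|\le3e^j\quad\text{on }|z|=r .
\end{equation}
The radii $r_j$ are bounded away from zero, so $\chi_j=0$ for all large $j$.

\emph{Step 2: decomposition.} The circle $|z|=r_j$ belongs to both $A_j$ and $A_{j+1}$. Put
\[
g_j(\zeta)=\bigl[\Psi(\chi_j-\chi_{j+1})\bigr](r_j\zeta),\qquad\zeta\in\T .
\]
By (\ref{chi}), $\|g_j\|_\infty\le12e^j$. The set where $|\Psi(r_j\zeta)|>e^{j+1}$ has measure at most $t_j$. Outside this set, $|g_j|\le e^{j+1}(|\chi_j|+|\chi_{j+1}|)$. Therefore $\|g_j\|_1\lesssim e^jt_j$.

Fix $k\le0$. By Cauchy's theorem, the Laurent coefficient
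\[
\gamma_j=r^{|k|}\int_\T(\Psi\chi_j)(r\zeta)\,\zeta^{-k}\,dm(\zeta)
\]
is the same for $r=r_{j-1}$ and $r=r_j$. Thus $\gamma_j-\gamma_{j+1}=r_j^{|k|}\widehat g_j(k)$. We have $\gamma_j=0$ for large $j$, and $\gamma_j\to\widehat\Psi(k)$ as $j\to-\infty$ by (\ref{chi}). It follows that, for all $k\le0$, the number $\widehat\Psi(k)$ is the $k$th Fourier coefficient of the uniformly convergent series $\sum_jP_{r_j}*g_j$.

\emph{Step 3: summation.} By Bessel's inequality,
\[
\sum_{k\le0}|\widehat\Psi(k)|^2\le\sum_{j,l}\int_\T(P_{r_jr_l}*|g_j|)\,|g_l|\,dm .
\]
Terms with $t_jt_l=0$ vanish. Each of the other integrals is bounded by each of the quantities $\|g_j\|_1\|g_l\|_\infty$, $\|g_j\|_\infty\|g_l\|_1$, and $2(1-r_j)^{-1}\|g_j\|_1\|g_l\|_1$. Up to an absolute constant, it is therefore at most
\[
e^{j+l}\frac{t_jt_l}{1-r_j+t_j+t_l}\lesssim e^{j+l}\frac{t_jt_l}{d+t_j+t_l}\le e^{j+l}K(t_j,t_l),
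\quad\text{where}\quad K(s,t)=\int_0^s\!\!\int_0^t\frac{d\theta\,d\theta'}{d+\theta+\theta'} .
\]
Here we used $d\lesssim1-r_j+t_j$, which follows from Lemma \ref{L1}(iii) and (\ref{tj}).

In each variable, $K$ is nondecreasing and concave and vanishes at zero, so it is subadditive. By (\ref{tj}) and summation of geometric series,
\[
\sum_{j,l}e^{j+l}K(t_j,t_l)\lesssim\sum_{j,l}e^{j+l}K(\xi_j,\xi_l)\lesssim D^2 .
\]
The last inequality holds because $\sum_je^j\Ind_{\{\theta<\xi_j\}}\lesssim V(\theta)$.
\end{proof}

\subsection*{The lower estimate}
The function $\Phi$ is positive on the curve $r(\theta)e^{i\theta}$, except where $\psi(\theta)>0$; there the curve runs along $\T$. The next lemma controls the part on which $\psi$ is not small.

\begin{lemma}\label{L3}
Let $0<\kappa\le1$ and $B_\kappa=\{\theta\in(0,\pi):\psi(\theta)\ge\kappa\}$. Then
\[
\int_{B_\kappa}|\Phi(e^{i\theta})|^2d\theta\lesssim\kappa^{-2}\|Q\|_2^2 .
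\]
\end{lemma}

\begin{proof}
We identify $e^{i\theta}$ with $\theta$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator on $\T$, and put $U=(\mathcal M|Q|^{3/2})^{2/3}$. Then $\|U\|_2\lesssim\|Q\|_2$. So it suffices to prove that
\begin{equation}\label{point}
\kappa\,|\Phi(e^{i\omega})|\lesssim U(\omega/4),\qquad\omega\in B_\kappa .
\end{equation}

\emph{Step 1: truncation.} Fix $\omega\in B_\kappa$, and put $M=|\Phi(e^{i\omega})|$. Let $O$ be the outer function with $|O|=\min(1,M/|\Phi|)$ on $\T$ and $O(0)>0$. Put $\Phi_1=O\Phi/M$. Then $|\Phi_1|\le1$ on $\T$, and
\begin{equation}\label{an}
\Phi_1-OQ/M\in zH^\infty .
\end{equation}
Multiplication by $O$ removes the part of $\mu$ on $(0,\omega]$. Hence $\Phi_1=e^{-i\psi_1}$ on $[0,\omega]$, where
\[
\psi_1(\theta)=n\theta-\int_\omega^\pi\Im H_\alpha(e^{i\theta})\,d\mu(\alpha)\ge\psi(\theta).
\]
In particular, $\psi_1(0)=0$ and $\psi_1(\omega)\ge\kappa$. For $0\le\theta<\omega$,
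\[
\psi_1'(\theta)=n-\frac1\pi\int_\omega^\pi\frac{\sin\alpha\,d\mu(\alpha)}{\cos\theta-\cos\alpha}.
\]
The function $\cos\theta-\cos\alpha=2\sin\frac{\alpha+\theta}2\sin\frac{\alpha-\theta}2$ is decreasing and log-concave on $[0,\alpha)$. Its reciprocal is therefore increasing and convex, so $\psi_1'$ is nonincreasing and concave. Put $N=\psi_1'(0)$. Then $N\omega\ge\kappa$, and Jensen's inequality gives $\psi_1'(\omega/2)\ge\psi_1(\omega)/\omega>0$. By concavity,
\begin{equation}\label{slope}
N/2\le\psi_1'\le N\quad\text{on }[0,\omega/4].
\end{equation}

\emph{Step 2: a test function.} Let $l=\min(\omega/4,1/N)$ and $J=[\omega/4-l,\,\omega/4]$. Then $\kappa/4\le Nl\le1$. Put $\phi=e^{i\psi_1/2}\Ind_J$, and write $\phi=\phi_++\phi_-$, where $\phi_+$ is the projection of $\phi$ onto $H^2$. Since $\Phi_1\phi=\overline\phi$, relation (\ref{an}) gives
\[
\|\phi_+\|_2^2=\int_\T\Phi_1\phi\,\phi_+\,dm=\int_\T\Phi_1\phi_-\phi_+\,dm+\frac1M\int_\T OQ\phi_+^2\,dm .
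\]
The first integral on the right has modulus at most $\frac12(\|\phi_+\|_2^2+\|\phi_-\|_2^2)$. Consequently,
\begin{align*}
\frac2M\int_\T|Q||\phi_+|^2dm&\ge\|\phi_+\|_2^2-\|\phi_-\|_2^2\ge\sum_k\operatorname{sgn}(k)|\widehat\phi(k)|^2\\
&=\frac1{4\pi^2}\int_J\!\int_J\cot\frac{\theta-\theta'}2\,\sin\frac{\psi_1(\theta)-\psi_1(\theta')}2\,d\theta\,d\theta'\gtrsim Nl^2\gtrsim\kappa l .
\end{align*}
The equality follows by Abel summation. For the next inequality we used (\ref{slope}), $Nl\le1$, and $l\le\pi/4$.

On the other hand, $\|\phi_+\|_6\lesssim l^{1/6}$ by the M.~Riesz theorem. H\"older's inequality on the tripled interval $3J$ gives
\[
\int_{3J}|Q||\phi_+|^2dm\le\Bigl(\int_{3J}|Q|^{3/2}dm\Bigr)^{2/3}\|\phi_+\|_6^2\lesssim l\,U(\omega/4).
\]
Outside $3J$, the Cauchy integral for $\phi_+$ gives $|\phi_+(\zeta)|\lesssim l/|\zeta-e^{i\omega/4}|$. Summing over dyadic arcs, we see that the integral over $\T\setminus3J$ is $\lesssim l\,(\mathcal MQ)(\omega/4)\le l\,U(\omega/4)$. Thus $\kappa lM\lesssim l\,U(\omega/4)$, which is (\ref{point}).
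\end{proof}

\begin{lemma}\label{L4}
We have $D\lesssim\|Q\|_2$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the closed Lipschitz curve $z(\theta)=r(|\theta|)e^{i\theta}$, $|\theta|\le\pi$. Let $B=\{\theta\in(0,\pi]:\psi(\theta)>0\}$. If $|\theta|\in B$, then $z(\theta)=e^{i\theta}$. Otherwise, $\Phi(z(\theta))=V(|\theta|)$. Define a function on $\T$ by $R=(|\Phi|-\Phi)\Ind_{\{|\theta|\in B\}}$. For $0<p<1$, Cauchy's theorem gives
\begin{equation}\label{I}
I(p):=\frac1{2\pi i}\int_\Gamma\frac{|\Phi(z)|\,dz}{z(1-pz)}=\int_\T\frac{Q(\zeta)+R(\zeta)}{1-p\zeta}\,dm(\zeta).
\end{equation}
Hilbert's inequality states that $\int_0^1|\sum_{k\ge0}a_kp^k|^2dp\le\pi\sum_k|a_k|^2$. Hence
\begin{equation}\label{Iup}
\|I\|_{L_2(0,1)}\le\sqrt\pi\,(\|Q\|_2+\|R\|_2).
\end{equation}

We now estimate $I$ from below. Let $\vartheta_p(\theta)=\theta-\arg(1-pz(\theta))$. The form $dz/(z(1-pz))$ is the differential of $\log(z/(1-pz))$. Using the symmetry of $\Gamma$ and the identity $V(\theta)=\int_\R e^\lambda\Ind_{\{\theta<\xi_\lambda\}}d\lambda$ for $0\le\theta<\pi$, we obtain
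\[
I(p)=\frac1\pi\int_0^\pi V\,d\vartheta_p=\frac1\pi\int_\R e^\lambda\vartheta_p(\xi_\lambda)\,d\lambda .
\]
Put $s=1-p$. By Lemma \ref{L1}(iii), $|1-pz(\theta)|\lesssim d+s+\theta$. We claim that
\[
\vartheta_p(\theta)\gtrsim\frac{\theta}{d+s+\theta},\qquad0\le\theta\le\pi .
\]
If $\theta\ge1$ or $p\,r(\theta)\le1/2$, then $d+s+\theta\gtrsim1$, and it suffices to use $\vartheta_p(\theta)\ge\theta$. Otherwise, we use $\vartheta_p(\theta)\ge p\,r(\theta)\sin\theta/|1-pz(\theta)|$. The claim implies
\[
I(1-s)\gtrsim\int_\R\frac{e^\lambda\xi_\lambda}{d+s+\xi_\lambda}\,d\lambda=\int_0^\pi V(\theta)\frac{d+s}{(d+s+\theta)^2}\,d\theta .
\]
For $\theta,\theta'\in(0,\pi)$, put $b=d+\theta+\theta'<8$. Restricting the integration to $b/16\le s\le b/8$, we get
\[
\int_0^1\frac{(d+s)^2\,ds}{(d+s+\theta)^2(d+s+\theta')^2}\gtrsim\frac1b .
\]
Therefore $\|I\|_{L_2(0,1)}\gtrsim D$, and (\ref{Iup}) gives $D\lesssim\|Q\|_2+\|R\|_2$.

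It remains to estimate $R$. On $B$, we have $r(\theta)=1$, so $d\lesssim\theta$ by Lemma \ref{L1}(iii). Since $V$ is nonincreasing,
\[
D^2\ge\int_BV(\theta)^2\frac{\theta}{d+2\theta}\,d\theta\gtrsim\int_BV^2d\theta .
\]
Further, $|R|\le\kappa V$ on $B\setminus B_\kappa$ almost everywhere, and $|R|\le2|\Phi|$ on $B_\kappa$. By Lemma \ref{L3}, $\|R\|_2\lesssim\kappa D+\kappa^{-1}\|Q\|_2$. Thus $D\lesssim\kappa D+\kappa^{-1}\|Q\|_2$ for all $\kappa\in(0,1]$. Since $D$ is finite, a sufficiently small absolute $\kappa$ gives the result.
\end{proof}

\subsection*{Proofs of the main statements}
\begin{proof}[Proof of Theorem \ref{T2}]
We return to the original notation, and we mark the smoothed objects by the index $\tau$. Let $g\sim f$ and $\Psi(z)=z^{-n}F_g(\tau z)$. Apply (\ref{BT}) with $\ell=\frac12\log g$, with the radius $\tau r$, and with $A=\{\zeta:\log|\Psi(r\zeta)|>\lambda\}$. This gives (\ref{maj}). Writing $c_k(g)$ for the coefficients of $F_g$, we obtain from Lemmas \ref{L2} and \ref{L4} that
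\begin{equation}\label{tau}
\sum_{k=0}^n\tau^{2k}|c_k(g)|^2\lesssim D_\tau^2\lesssim\sum_{k=0}^n\tau^{2k}|c_k(f^*)|^2 .
\end{equation}

Let $\tau\to1$. The smoothed curve has the radius $\min(1,r(\theta)/\tau)$. Hence $d_\tau\to d$, and
\[
V_\tau(\theta)=\min(1,r(\theta)/\tau)^{-n}\,\bigl|F_{f^*}\bigl(\min(\tau,r(\theta))e^{i\theta}\bigr)\bigr|\to V(\theta)\quad\text{a.e.}
\]
The function $r(\cdot)$ is bounded away from zero, because $\Im h(re^{i\theta})\le\theta\max_{|z|=r}|T(z)|$. So all $V_\tau$ are dominated by a fixed multiple of the radial maximal function of $F_{f^*}$, which belongs to $L_2$. The kernel $1/(\theta+\theta')$ defines a bounded form on $L_2(0,\pi)$. By dominated convergence, $D_\tau\to D_n(f)$. The theorem now follows from (\ref{tau}) and (\ref{Kol}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $f$ is not regular, then $\sigma_n(f)=0$. If $n=1$, then $\sigma_1(f)=\sigma_1(f^*)$. In the remaining cases, Theorem \ref{T2} gives the statement with $C=C_2/C_1\ge1$.
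\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We use the continuous time analog of (\ref{Kol}); see \cite{DM}. If $(1+\omega^2)^{-1}\log f(\omega)$ is not integrable, then $s_L(f)=0$. Otherwise, $s_L(f)^2=\int_0^L|c(t)|^2dt$, where $F(z)=\int_0^\infty c(t)e^{izt}dt$ is outer in the upper half-plane and $|F|^2=f$ on $\R$. It suffices to consider the second case.

Let $\Delta=L/n$, and define a weight on $\T$ by $f_n(e^{i\theta})=\Delta^{-1}f(\theta/\Delta)$ for $|\theta|<\pi$. Define $(f^*)_n$ in the same way. Then $(f_n)^*\le(f^*)_n$. In any trial sum for $s_L(f^*)$, round the points $t_j$ up to multiples of $\Delta$. Dominated convergence then shows that $\limsup_n\sigma_n((f^*)_n)\le s_L(f^*)$. By Theorem \ref{T1}, it remains to prove that $s_L(f)\le\liminf_n\sigma_n(f_n)$.

Let $a_n(t)=\Delta^{-1/2}c_k(f_n)$ for $k\Delta\le t<(k+1)\Delta$. These functions are bounded in $L_2(0,\infty)$, and $\int_0^L|a_n|^2dt=\sigma_n(f_n)^2$. For a fixed $z=x+iy$ with $y>0$,
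\[
\int_0^\infty a_n(t)e^{izt}dt=(1+o(1))\,\Delta^{1/2}F_{f_n}(e^{i\Delta z}),
\]
and
\[
\log\bigl|\Delta^{1/2}F_{f_n}(e^{i\Delta z})\bigr|=\frac1{4\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\frac{\Delta\sinh(\Delta y)}{\cosh(\Delta y)-\cos(\Delta(x-\omega))}\log f(\omega)\,d\omega .
\]
For small $\Delta$, the kernel is $O((1+\omega^2)^{-1})$ on the interval of integration, uniformly in $\Delta$. It tends to $2y/(y^2+(x-\omega)^2)$. So the right-hand side tends to $\log|F(z)|$. Hence the transform of any weak limit point of $\{a_n\}$ has the modulus $|F|$ in the half-plane, and this limit point is a unimodular multiple of $c$. Weak lower semicontinuity of the norm in $L_2(0,L)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Consider the Hilbert space of pairs $(y,\eta)\in\ell_2^E\times\ell_2$ whose unit ball is (\ref{ball}). Let $\mathcal N$ be the subspace where $y+\eta$ vanishes for $t\le0$. The pair of least norm consistent with the observations has the first component $\widehat y$. Hence $y-\widehat y$ is the first component of the projection of $(y,\eta)$ onto $\mathcal N$, and $e_n(E,\rho)$ is the norm of the functional $y(n)$ on $\mathcal N$. Opposite elements of $\mathcal N$ produce the same observations, so no method does better.

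The map $(y,\eta)\mapsto y+\eta$ takes the unit ball onto $\X_{\rho+\Ind_E}$. By Proposition \ref{P1}, the functional $y(n)+\eta(n)$ has the norm $\sigma_n(\rho+\Ind_E)$ on $\mathcal N$. The coordinate $\eta(n)$ is unconstrained in $\mathcal N$ and is orthogonal to the others. Thus $\sigma_n(\rho+\Ind_E)^2=e_n(E,\rho)^2+\rho$. This proves (i).

Let $G=\sqrt\rho\,\exp(\pi\beta H_\Omega)$ be the outer function of the weight $\rho+\Ind_{E^*}$. By (\ref{H}),
\[
(1-2z\cos\Omega+z^2)\,G'(z)=2\beta\sin\Omega\;G(z).
\]
So $G=\sum_kb_kz^k$, with $b_k$ given by (\ref{rec}).

The function $H_\Omega$ maps the disc conformally onto the strip $0<\Re w<1$. The function $H_E(z)=\int_E\frac{\zeta+z}{\zeta-z}\,dm(\zeta)$ maps the disc into this strip, and $H_E(0)=H_\Omega(0)$. Put $\varphi=H_\Omega^{-1}\circ H_E$. Then $\varphi(0)=0$. Moreover, $\varphi$ is inner, since $\Re H_E\in\{0,1\}$ a.e.\ on $\T$. (This correspondence between sets and inner functions is classical; for unions of arcs, see \cite{Co}.) The outer function of $\rho+\Ind_E$ is $G\circ\varphi$.

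We now argue as in \cite{R}. Let $p(z)=\sum_{k<n}b_kz^k$. The functions $G\circ\varphi$ and $p\circ\varphi$ have the same first $n$ coefficients, and the powers of $\varphi$ are orthonormal. By (\ref{Kol}),
\[
\sigma_n(\rho+\Ind_E)^2\le\|p\circ\varphi\|_2^2=\sum_{k<n}b_k^2 .
\]
This proves (ii). Equality holds if and only if $p\circ\varphi$ is a polynomial of degree less than $n$.

Let $n\ge2$, suppose that equality holds, and put $q=\deg p$. Since $b_1\ne0$, the recurrence (\ref{rec}) shows that no two consecutive $b_k$ vanish. So $q\ge\max(1,n-2)$. The projection of $\overline\varphi^{\,q-1}(p\circ\varphi)$ onto $H^2$ is a polynomial, and it equals $b_{q-1}+b_q\varphi$. Thus $\varphi$ is an inner polynomial, that is, $\varphi=\gamma z^j$ with $|\gamma|=1$, and $jq\le n-1$. Up to a null set, $E=\{z:\gamma z^j\in E^*\}$.

If $j=1$, then $E$ is an arc. If $j\ge2$, the inequalities for $q$ force $n=3$, $j=2$, and $b_2=0$. Then $E$ consists of two opposite arcs of equal length. Since $b_2=(\cos\Omega+\beta\sin\Omega)b_1$, the condition $b_2=0$ means that $\beta=-\cot\Omega$. Conversely, in both cases $p\circ\varphi$ has degree less than $n$. This proves (iii).
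\end{proof}

\section{Some examples}\label{SE}
\subsection{The constant in Theorem \ref{T1} exceeds one}
Let $q(\theta)=\cos\theta+\frac12\cos2\theta$. It takes the value $-1/2$ at $\theta=\pm\pi/2$, where $q'\ne0$, and at $\theta=\pi$, where it has a nondegenerate local maximum. So the distribution function of $q$ has a finite right derivative and an infinite left derivative at $-1/2$. Hence $q^*$ has a corner, and it is not a trigonometric polynomial.

Let $f=e^{2\varepsilon q}$ with $\varepsilon>0$. Then $c_0=1$ and $c_k=2\varepsilon\widehat q(k)+O(\varepsilon^2)$ for $k\ge1$, and similarly for $f^*=e^{2\varepsilon q^*}$. Since $\|q\|_2=\|q^*\|_2$, for each fixed $n\ge3$ we get
\[
\sigma_n(f)^2-\sigma_n(f^*)^2=4\varepsilon^2\sum_{k\ge n}|\widehat{q^*}(k)|^2+O(\varepsilon^3).
\]
This is positive for small $\varepsilon$. Thus the exact comparison of Theorem \ref{T3} does not extend to all weights.

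\subsection{The most favorable arrangement}
For a regular $f$, the weight $g(z)=f(z^n)$ satisfies $g\sim f$ and $F_g(z)=F_f(z^n)$. Hence $\min_{g\sim f}\sigma_n(g)=\sigma_1(f)$. So the Szeg\H o--Kolmogorov formula gives the best case on every horizon, and Theorem \ref{T2} gives the order of the worst case. The two can be far apart. For the weight $\rho+\Ind_{E^*}$, formula (\ref{rec}) gives $\sigma_2^2/\sigma_1^2=1+4\beta^2\sin^2\Omega$, which is unbounded as $\rho\to0$.

\section{Discussion and future development}
For extrapolation from the entire past with a known spectral weight, upper bounds for symmetric decreasing weights transfer to all weights with the same distribution. The transfer costs an absolute constant in general. It costs nothing for a band with a flat noise weight, which is the model behind the regularized equation of \cite{D}.

We did not try to optimize the constant in Theorem \ref{T1}. Its best value exceeds one and is not known to us. It would also be interesting to describe the weights with more than two values for which $f^*$ is exactly the worst arrangement.

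The proofs use the whole past in an essential way, through the outer function. They do not cover extrapolation from $N$ observations. Finding the least favorable spectrum as a function of both $N$ and the horizon is left for future work.

\end{document}
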